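\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ms}{M^\star}
\newcommand{\Us}{U^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Zs}{Z^\star}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Reweighting Without Reading the Entries:\\ A Square-Root Threshold in Semi-Random Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who only reveals extra entries can create bad local minima in non-convex matrix completion. Cheng and Ge repair the objective with weights computed from the positions of the observed entries, and obtain approximate recovery. We ask when \emph{any} rule that sees only these positions can give exact recovery.

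For weights with comparable row and column sums, a class that includes theirs, the threshold is the sampling rate $p=n^{-1/2+o(1)}$. Below it, every rule leaves a bad local minimum, even in rank one and with unlimited computation. The proof hides the informative entries in a Ruzsa--Szemer\'edi graph. Above it, we give a rule under which every local minimum is exact; a polynomial-time version works for $p\ge n^{-3/8+\delta}$. For $p\le n^{-49/50}$ the impossibility extends to all nonnegative weights. In particular, the exact recovery question of Cheng and Ge has a negative answer.
\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix $\Ms\in\R^{n\times n}$ given a few of its entries. When the entries are sampled uniformly, nearly linearly many of them make the usual factorized objective free of bad local minima \cite{GLM,GJZ}. Real observation patterns are rarely uniform, and a standard remedy is to reweight the observed entries.

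Cheng and Ge \cite{CG} studied this remedy in a \emph{semi-random model}. Each position is placed in a set $H$ independently with probability $p$. An adversary who sees $\Ms$ and $H$ then chooses a set $\Omega\supseteq H$, possibly at random, and the entries in $\Omega$ are observed. Cheng and Ge weight $\Omega$ so that it spectrally approximates the complete bipartite graph. All local minima then have relative squared error at most $\epsilon$ once $np\gtrsim\epsilon^{-2}\log n$, for bounded rank, incoherence and condition number. They left open whether their weights give exact recovery.

Their pre-processing never reads the value of an entry. Neither do degree normalization and matrix scaling of the pattern. This restriction looks harmless: the adversary changes only the pattern, and weight $1/p$ on $H$ undoes the change whatever the values are. In this paper we show that the restriction costs a factor of about $\sqrt n$ in the number of samples.

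\subsection{Reweighted Non-Convex Matrix Completion}

Let $\Ms$ have rank $r$. Given weights $W\ge0$ supported on $\Omega$, the objective of \cite{GJZ,CG} over $U,V\in\R^{n\times r}$ is
\begin{equation}\label{eq:f}
f(U,V)=2\sum_{i,j}W_{ij}(UV^\top-\Ms)_{ij}^2+\tfrac12\|U^\top U-V^\top V\|_F^2+Q(U,V),
\end{equation}
where $Q$ penalizes long rows (see Section~\ref{sec:prelim}).

A \emph{rule} is a map from $\Omega$ to such a matrix $W$. It may be randomized and computationally unbounded. It may know $p$, the rank, and bounds on the incoherence $\mu$ and the condition number $\kappa$. We call $W$ \emph{$\Lambda$-balanced} if its $2n$ row and column sums are positive and within a factor $\Lambda$ of one another. Every spectral approximation of the complete bipartite graph is $O(1)$-balanced \cite[Lemma 3.6]{CG}.

\begin{problem}
For which $p$ is there a rule such that, for every incoherent $\Ms$ and every adversary, with high probability all local minima of \eqref{eq:f} satisfy $UV^\top=\Ms$?
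\end{problem}

\subsection{Our Results}

Our counter-examples are rank-one matrices with entries in $\{0,1\}$. For such a matrix, we say that $W$ \emph{fails} if, for all admissible parameters of $Q$, the objective has a local minimum at which at least $n/2$ entries of $UV^\top$ are off by at least $1$.

\begin{theorem}[Below the Threshold]\label{thm:lower}
There is a constant $C$ with the following property. Let $1\le\Lambda\le\sqrt n$ and $p\le(\Lambda n)^{-1/2}e^{-C\sqrt{\log n}}$. For every rule there are a $2$-incoherent rank-one $\Ms\in\{0,1\}^{n\times n}$ and an adversary such that, with probability $1-o(1)$, the output $W$ either fails or is not $\Lambda$-balanced.
\end{theorem}

\begin{theorem}[Above the Threshold]\label{thm:upper}
There are a constant $C$ and a deterministic rule with the following property. Let
$p\ge C(\mu r\kappa)^{7/2}\sqrt{\log n/n}$, and choose $Q$ as in \eqref{eq:param}. For every $\Ms$ and every adversary, with high probability, $W$ is $2$-balanced and every local minimum of \eqref{eq:f} satisfies $UV^\top=\Ms$.

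For every fixed $\delta>0$, a polynomial-time rule gives the same conclusion when $p\ge C_\delta(\mu r\kappa)^{7/2}n^{-3/8+\delta}$.
\end{theorem}

Thus the threshold for balanced weights is $n^{-1/2+o(1)}$. At sample sizes close to linear, giving up balance does not help.

\begin{theorem}[Arbitrary Weights]\label{thm:all}
Let $p\le n^{-49/50}$. For every rule there are a $2$-incoherent rank-one $\Ms\in\{0,1\}^{n\times n}$ and an adversary such that $W$ fails with probability $1-o(1)$.
\end{theorem}

Once $np$ exceeds a power of $\log n$, these instances are solved exactly by nuclear norm minimization, and weight $1/p$ on $H$ removes all bad local minima. Good weights therefore exist, but they cannot be found from $\Omega$. A failure gives relative squared Frobenius error at least $1/(2n)$. Hence no rule can replace the requirement $np\gtrsim\epsilon^{-2}\log n$ of \cite{CG} by $np\ge\mathrm{polylog}(n/\epsilon)$.

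The exponent $1/2$ comes from the following comparison. Normalize all row and column sums to about $n$. A row with only $np$ observations must give them weight about $1/p$ each. A column whose $np$ informative entries are hidden among nearly $n$ useless ones gives them total weight about $np$. If $1/p\gg np$, a sparse row holds its columns more tightly than the rest of the matrix does, and together they can settle on the wrong sign. The difficulty is to hide the informative entries of many columns at once.

\subsection{Related Work}

\paragraph{Semi-Random Model.}
Kelner, Li, Liu, Sidford and Tian \cite{KLLST} complete a matrix to high accuracy in nearly-linear time when each entry is revealed independently with probability at least $\mathrm{poly}(r,\mu,\log n)/n$. They recompute the weights from the current residual, so their result is not about the landscape of a fixed objective. Weights computed from the pattern alone appear in \cite{CG,WWMC}, and they suffice for top-$K$ ranking against a monotone adversary \cite{YCOM}. We know of no earlier lower bound against all such rules, and of no earlier exact landscape guarantee for one at rates $p=n^{-\Omega(1)}$.

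\paragraph{Matrix Completion.}
Bhojanapalli and Jain \cite{BJ} showed that for every pattern of $n^2/4$ entries, some incoherent rank-two matrix cannot be recovered. We borrow their idea of making the observations in a row uninformative. Their matrix is chosen after the pattern and is not identifiable, whereas ours is fixed first. Yal\c{c}\i n et al.\ \cite{YZLS} use sign flips to construct bad local minima on specially designed patterns. Our positive result builds on the analysis of \cite{GJZ} and on a deterministic inequality from \cite{CG,CL}. The new step is a separate treatment of the few rows and columns that spectral approximation does not control.

\paragraph{Induced Matchings and Dense Subgraphs.}
We use the graphs that Ruzsa and Szemer\'edi \cite{RS} built from Behrend's sets \cite{Beh}. Hiding one random induced matching in such a graph is a technique from communication lower bounds \cite{GKK}. Here the hidden matching must also absorb the random set $H$, from which the adversary cannot delete anything. Our polynomial-time rule uses the densest $k$-subgraph algorithm of \cite{BCCFV}.

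\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

We write $A_i$ for row $i$ of $A$, $\|A\|$ for the spectral norm, $J$ for the all-ones matrix, and $1_\Omega$ for the indicator matrix of $\Omega$. Let $\ip{A,B}_W=\sum_{ij}W_{ij}A_{ij}B_{ij}$ and $\|A\|_W^2=\ip{A,A}_W$.

Rows and columns are the $2n$ \emph{vertices} of a bipartite graph whose edges are entries. For vertex sets, $W(S,S')$ is the weight of the edges between $S$ and $S'$, and $W[S]$ is the weight of the edges inside $S$.

\subsection{Matrix Completion and the Regularizer}

Let $\Ms=X\Sigma Y^\top$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r$ and $\kappa=\sigma_1/\sigma_r$. The matrix is \emph{$\mu$-incoherent} if all rows of $X$ and $Y$ have squared norm at most $\mu r/n$. Put $\Us=X\Sigma^{1/2}$, $\Vs=Y\Sigma^{1/2}$ and $\nu=\mu r\kappa$. Let $Z\in\R^{2n\times r}$ be $U$ stacked on $V$, and define $\Zs$ likewise. The regularizer is
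\[
Q=\lambda\sum_{v=1}^{2n}(\|Z_v\|-\alpha)_+^4 .
\]
Its parameters are \emph{admissible} if $\lambda>0$ and $Q(\Zs)=0$. For the positive result we take the following values, which have the same orders as in \cite{CG}:
\begin{equation}\label{eq:param}
\alpha^2=100\nu\sigma_r/n,\qquad \lambda=\sigma_r/(2000\alpha^2).
\end{equation}

We need three known facts.

\begin{lemma}[{\cite[Theorem 4.1]{CR}}]\label{lem:tangent}
If $p\ge C\mu r\log n/n$, then with high probability $\|E\|_{1_H}^2\ge\frac p2\|E\|_F^2$ for all matrices $E=A(\Vs)^\top+\Us B^\top$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 6]{GJZ}}]\label{lem:gjz}
Rotate $\Zs$ on the right so that $\Delta=Z-\Zs$ has minimum Frobenius norm, and let $D=ZZ^\top-\Zs(\Zs)^\top$. Then $(\Zs)^\top\Delta$ is symmetric, $\|\Delta\Delta^\top\|_F^2\le2\|D\|_F^2$, and $\sigma_r\|\Delta\|_F^2\le\|D\|_F^2$.
\end{lemma}

\begin{lemma}[\cite{CG,CL}]\label{lem:mix}
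For all matrices of compatible sizes,
\[
|\ip{AB^\top,A'B'^\top}_G|\le\|G\|\Big(\sum_i\|A_i\|^2\|A_i'\|^2\Big)^{1/2}\Big(\sum_j\|B_j\|^2\|B_j'\|^2\Big)^{1/2}.
\]
\end{lemma}

The last bound holds because the inner product equals $\sum_{ij}G_{ij}\ip{A_i\otimes A_i',B_j\otimes B_j'}$.

\section{Counter Examples for Pattern-Based Weights}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Theorem~\ref{thm:all} uses the same reductions with a different graph, and we defer it to Appendix~\ref{app:all}.

The ground truth is described by a set $T$ of \emph{active} vertices: $\Ms_{ij}=1$ if row $i$ and column $j$ are both active, and $\Ms_{ij}=0$ otherwise. We call $T$ \emph{large} if it contains at least half of the rows and half of the columns. In that case $\Ms$ is $2$-incoherent.

\subsection{From Sparse Cuts to Bad Local Minima}\label{sec:traps}

For $S\subseteq T$, let $\partial(S)=W(S,T\setminus S)$. Edges to inactive vertices are not counted.

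\begin{definition}[Trap]
A nonempty set $S\subseteq T$ is a \emph{trap} if $\partial(S)=0$ or one of the following holds:
\begin{enumerate}
\item[(a)] some $v\in S$ has $W(v,S)>4\partial(S)$;
\item[(b)] for some $X\subseteq S$ and integer $1\le t\le|X|$, every $A\subseteq X$ of size $t$ has $W(A,X\setminus A)>4\partial(S)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
If $T$ is large and contains two disjoint traps, then $W$ fails.
\end{lemma}

\begin{proof}
Let the traps be $S_1,S_2$, with $\partial(S_1)\le\partial(S_2)$. Here $Z\in\R^{2n}$, and we take $\Zs\ge0$. Obtain $Z^0$ from $\Zs$ by reversing the signs on $S_1$. Both regularization terms vanish at $Z^0$, so $f(Z^0)=8\partial(S_1)$.

We first find a local minimum with two active coordinates of opposite signs. If $\partial(S_1)=0$, take $Z^0$. Otherwise each $S_a$ satisfies (a) or (b). Let $X_a,t_a$ be as in (b), or put $X_a=\{v\}$ and $t_a=1$ in case (a). Let $\mathcal R$ be the set of $Z$ with fewer than $t_1$ positive coordinates in $X_1$ and fewer than $t_2$ negative coordinates in $X_2$. This set is closed and contains $Z^0$. Since $\lambda>0$, the function $f$ is coercive and has a minimizer $Z$ over $\mathcal R$.

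Suppose that $Z$ has at least $t_1$ nonnegative coordinates in $X_1$. In case (a) this means $Z_v=0$. In case (b) there is a set $A\subseteq X_1$ of size $t_1$ with $Z\ge0$ on $A$ and $Z\le0$ on $X_1\setminus A$. Either way, edges of total weight more than $4\partial(S_1)$ have $U_iV_j\le0$ and $\Ms_{ij}=1$. Then $f(Z)>f(Z^0)$, a contradiction. The same argument, with $\partial(S_2)\ge\partial(S_1)$, shows that $Z$ has fewer than $t_2$ nonpositive coordinates in $X_2$.

It follows that $Z$ is interior to $\mathcal R$, so it is a local minimum. It has a negative coordinate in $X_1$ and a positive one in $X_2$.

If two active rows have opposite signs, then every active column contains an entry with $U_iV_j\le0$ and $\Ms_{ij}=1$. The same holds with rows and columns exchanged. In the remaining case, the active rows are all nonnegative and the active columns all nonpositive, or the reverse, and every active entry is of this kind. Each case gives at least $n/2$ wrong entries.
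\end{proof}

We also use two reductions. First, the adversary can simulate a larger $p$ by revealing further independent entries. So we may take $p$ equal to its upper bound.

Second, we may let $T$ be random and assume that the rule is \emph{symmetric}: permuting the rows and columns of $\Omega$ permutes the distribution of $W$ in the same way. Indeed, any rule becomes symmetric if we permute its input uniformly at random and permute its output back. This amounts to running the original rule on a randomly permuted instance, in which $H$ is still an independent sample. If an event that is invariant under permutations has probability $1-o(1)$, then it has probability $1-o(1)$ conditioned on some value of the permuted $T$. We include the largeness of $T$ in the event and fix that value.

\subsection{Hiding the Informative Entries}

\paragraph{Parameters.}
Let $p=(\Lambda n)^{-1/2}e^{-C\sqrt{\log n}}$ and $k=\lceil2np\rceil$. Note that $np\ge n^{1/4-o(1)}$. By Behrend's theorem \cite{Beh}, there are an odd $N\le ke^{O(\sqrt{\log k})}$ and a set $\B\subseteq\Z_N$ of size $k$ such that
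\begin{equation}\label{eq:ap}
b+b''=2b'\ \text{ with }b,b',b''\in\B\quad\Longrightarrow\quad b=b'=b''.
\end{equation}
Put $\phi=k/N$, $m=\lceil32\Lambda/\phi^2\rceil$ and $g=\lceil\phi^{-1}\log n\rceil$. For a large enough $C$,
\begin{equation}\label{eq:small}
pg^2Nm=O(\Lambda np^2\phi^{-5}\log^2n)=o(1).
\end{equation}

\paragraph{The Ground Truth.}
Rows $1,\dots,g$ are active, and we call them \emph{centers}. Every other row is \emph{ordinary}, and is active independently with probability $\theta=(1-p)^{gNm}$. The inactive columns form $g$ fixed disjoint blocks $C_1^0,\dots,C_g^0$ of size $N-k$. By \eqref{eq:small}, $T$ is large with probability $1-o(1)$.

\paragraph{The Adversary.}
Except with probability $O(ge^{-np/3}+g^2np^2+g^2Np)=o(1)$, the $H$-neighborhoods of the centers have size at most $k$, are pairwise disjoint, and contain only active columns. We condition on the center rows of $H$ and assume that this holds. Extend these neighborhoods to disjoint sets $C_1^1,\dots,C_g^1$ of $k$ active columns, and let $C_a=C_a^0\cup C_a^1$.

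For each center $a$, draw an independent uniform \emph{secret} $(h_a,\ell_a)\in\Z_N\times[m]$. Give the columns of $C_a$ the names $(a,u)$, $u\in\Z_N$, so that $C_a^1$ receives those with $u\in h_a+\B$.

Each ordinary row $i$ is assigned bits $F_i(a,u)$ and $G_i(a,u,\ell)$, for $a\in[g]$, $u\in\Z_N$ and $\ell\in[m]$. Some of these bits are \emph{forbidden}:
\begin{itemize}
\item $F_i(a,u)$ is forbidden if $u\in h_a+\B$;
\item $G_i(a,u,\ell)$ is forbidden unless $\ell=\ell_a$ and $u=h_a+2b$ for some $b\in\B$.
\end{itemize}
Each row has $g(k+Nm-k)=gNm$ forbidden bits. Let $H_i(a,u)$ indicate whether $H$ contains the entry in row $i$ and column $(a,u)$. The bits are set as follows.
\begin{itemize}
\item If $i$ is active, its forbidden bits are $0$. Its other bits copy $H$: we set $F_i(a,u)=H_i(a,u)$ for $u\notin h_a+\B$, and $G_i(a,h_a+2b,\ell_a)=H_i(a,h_a+b)$ for $b\in\B$.
\item If $i$ is inactive, set $F_i=H_i$ and let $G_i$ consist of fresh Bernoulli$(p)$ bits. If all forbidden bits are $0$, redraw them as independent Bernoulli$(p)$ bits conditioned on not all being $0$.
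\end{itemize}

In center row $a$, the adversary reveals exactly the columns $C_a$. In an ordinary row $i$, it reveals column $(a,u)$ if and only if
\begin{equation}\label{eq:reveal}
F_i(a,u)=1\qquad\text{or}\qquad G_i(a,u+b,\ell)=1\ \text{ for some }(b,\ell)\in\B\times[m].
\end{equation}
In the unnamed columns it adds nothing. Then $\Omega\supseteq H$, because inactive rows have $F_i\ge H_i$, and in active rows each entry of $H$ is copied to a bit that reveals it.

\begin{lemma}\label{lem:hidden}
Index the columns of each $C_a$ by their names. For a symmetric rule, the triple $(F,G,W)$ is independent of the secrets.
\end{lemma}

\begin{proof}
Fix the secrets, and let $\pi$ be the product Bernoulli$(p)$ law on the bits of one row. Under $\pi$, the event that all forbidden bits vanish has probability $\theta$. An active row has law $\pi$ conditioned on this event, and an inactive row has law $\pi$ conditioned on its complement. A row is active with probability $\theta$, so its bits have law $\pi$ whatever the secrets are.

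The bits of different rows are independent of each other and of the unnamed columns of $H$. Together these data determine the pattern in named coordinates. By symmetry, the conditional law of $W$ in named coordinates depends only on that pattern.
\end{proof}

For each entry that satisfies the second condition in \eqref{eq:reveal}, take the lexicographically first such pair $(b,\ell)$. We call $(u-b,\ell)$ the \emph{tag} of the entry. Tags are determined by $G$. Let $S_a=\{a\}\cup C_a^1$.

\begin{lemma}\label{lem:tag}
Every observed entry between $S_a$ and $T\setminus S_a$ lies in a column of $C_a$ and has tag $(h_a,\ell_a)$.
\end{lemma}

\begin{proof}
The observed columns of row $a$ outside $S_a$ are inactive, and no other center has an entry in $C_a$. So the entry joins an active ordinary row $i$ to a column $(a,u)$ with $u=h_a+b''$ and $b''\in\B$. The bit $F_i(a,u)$ is forbidden and hence $0$, so the entry has a tag $(u-b,\ell)$. The bit $G_i(a,u+b,\ell)$ equals $1$, so it is not forbidden. Therefore $\ell=\ell_a$ and $b+b''=2b'$ for some $b'\in\B$. By \eqref{eq:ap}, $b=b''$, and thus $u-b=h_a$.
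\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on $(F,G,W)$ and suppose that $W$ is $\Lambda$-balanced. By Lemma~\ref{lem:hidden}, the secrets are still independent and uniform. Let $d_a>0$ be the sum of row $a$ of $W$.

The weight $\omega_a=W(a,S_a)$ is a function of $h_a$. It lies in $[0,d_a]$ and has mean $\phi d_a$. Hence $\Pr[\omega_a\ge\phi d_a/2]\ge\phi/2$.

Let $c_a$ be the weight of the entries in the columns $C_a$ whose tag is $(h_a,\ell_a)$. These columns have total weight at most $N\Lambda d_a$, and there are $Nm$ equally likely secrets. So $\mathbb E c_a\le\Lambda d_a/m\le\phi^2d_a/32$, and Markov's inequality gives $\Pr[c_a\ge\phi d_a/8]\le\phi/4$.

Thus $\omega_a>4c_a$ with probability at least $\phi/4$, independently for different $a$. In this event $S_a$ is a trap, since $\partial(S_a)\le c_a$ by Lemma~\ref{lem:tag}. As $g\phi\to\infty$, at least two of the disjoint sets $S_a$ are traps with probability $1-o(1)$. Lemma~\ref{lem:trap} completes the proof.
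\end{proof}

\section{Pre-Processing: Weights Above the Threshold}\label{sec:pre}

Our rule adds two ingredients to spectral approximation. It limits the weight inside every small vertex set, and it gives every observed entry a minimum weight.

\begin{definition}
Let $s=8\nu^2\beta^2n$. A matrix $P\ge0$ is \emph{$(\beta,\gamma)$-regular} if
\begin{enumerate}
\item[(P1)] every row and column sum is within $\beta n$ of $n$;
\item[(P2)] $\|P-J\|\le\beta n$;
\item[(P3)] $P[X]\le\gamma s|X|$ for every vertex set $X$ with $|X|\le s$.
\end{enumerate}
\end{definition}

\begin{theorem}[Pre-processing]\label{thm:pre}
Let $p\ge\log n/n$ and $\beta=C_1\sqrt{\log n/(np)}$, for a large constant $C_1$. With high probability over $H$, from any $\Omega\supseteq H$ we can compute a $(\beta,2)$-regular matrix supported on $\Omega$ in time $n^{O(s)}$. For fixed $\delta>0$, we can compute a $(\beta,O(n^{1/4+\delta}))$-regular one in polynomial time.
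\end{theorem}

\begin{proof}
Let $P^\star=1_H/p$. By the scalar and matrix Bernstein inequalities \cite{Tro}, with high probability $P^\star$ satisfies (P1) and (P2) with $\beta/2$ in place of $\beta$. A set of $k\le s$ vertices spans at most $psk/4$ edges of $H$ in expectation. By Chernoff's bound, it spans more than $psk$ edges with probability at most $(e/4)^{psk}$. There are at most $(2n)^k$ such sets, and $ps\ge8C_1^2\log n$. So with high probability $P^\star[X]\le s|X|$ whenever $|X|\le s$.

We use the classical relaxation method for linear inequalities \cite{MS}. Start from $P=0$. In each round, look for a violation of (P1), a violation of (P2), or a set with $|X|\le s$ and $P[X]>2s|X|$. Stop if none is found.

Otherwise we obtain a matrix $A$ with $\|A\|_F=1$ and $\ip{A,P-P^\star}\ge1$. In the three cases, $A$ is a signed and normalized indicator of the row or column, the outer product of the top singular vectors of $P-J$, or the normalized indicator of the positions inside $X$. The inner product is then at least $\beta\sqrt n/2$, $\beta n/2$, or $2s$, respectively.

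Replace $P$ by $P-A$, and set to zero all negative entries and all entries outside $\Omega$. The first operation decreases $\|P-P^\star\|_F^2$ by at least $1$, and the second does not increase it. So there are at most $n^2/p^2$ updates.

Exhaustive search for $X$ gives $\gamma=2$. Alternatively, for each $k\le s$ run the algorithm of \cite{BCCFV}. In time $n^{O(1/\delta)}$, it finds $k$ vertices whose induced weight is within a factor $O(n^{1/4+\delta})$ of the maximum. (Weights cost a logarithmic factor \cite[Section 2]{BCCFV}, which we absorb into $n^\delta$.) If it finds no violated set, then (P3) holds with $\gamma=O(n^{1/4+\delta})$.
\end{proof}

The rule outputs $W=P+\tau1_\Omega$, where $\tau=c/\nu^3$ for a small constant $c$.

\section{Application to Exact Matrix Completion}\label{sec:exact}

\begin{theorem}\label{thm:det}
There are constants $0<c<1/10$ and $C_2\ge c^{-2}$ such that the following holds. Let $P$ be $(\beta,\gamma)$-regular, with $\beta>0$, $\gamma\ge1$ and $C_2\gamma\nu^7\beta^2\le p\le1$. Suppose that some $H\subseteq\Omega$ satisfies the conclusion of Lemma~\ref{lem:tangent}. Let $W=P+\tau1_\Omega$ with $\tau=c/\nu^3$, and choose $Q$ as in \eqref{eq:param}. Then $\nabla f=0$ and $\nabla^2f\succeq0$ imply $UV^\top=\Ms$.
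\end{theorem}

The hypotheses give $\beta\le\tau$. So $\|W-J\|\le2\tau n$, and all row and column sums of $W$ lie in $(1\pm2\tau)n$. In particular, $W$ is $2$-balanced. With $\beta$ as in Theorem~\ref{thm:pre}, the condition on $p$ reads $p\ge C\nu^{7/2}\sqrt{\gamma\log n/n}$. Theorem~\ref{thm:upper} therefore follows from Lemma~\ref{lem:tangent} and Theorems~\ref{thm:pre} and~\ref{thm:det}.

We now prove Theorem~\ref{thm:det}. Constants in $O(\cdot)$ do not depend on $c$ or $C_2$. Scale so that $\sigma_r=1$; then $\|\Zs_v\|^2\le\nu/n$ for every vertex $v$. Fix $Z$ with $\nabla f=0$ and $\nabla^2f\succeq0$. Align $\Zs$ as in Lemma~\ref{lem:gjz}, and let $\Delta_U,\Delta_V$ be the two blocks of $\Delta$. Split $E=UV^\top-\Ms$ and $B=U^\top U-V^\top V$ into their linear and quadratic parts in $\Delta$:
\begin{align*}
E_1&=\Delta_U(\Vs)^\top+\Us\Delta_V^\top,& E_2&=\Delta_U\Delta_V^\top,\\
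B_1&=B-B_2,& B_2&=\Delta_U^\top\Delta_U-\Delta_V^\top\Delta_V.
\end{align*}

The first step is approximate recovery. It follows \cite{GJZ,CG}, and we prove it for our parameters in Appendix~\ref{app:coarse}.

\begin{lemma}\label{lem:coarse}
We have $\max_v\|\Delta_v\|^2=O(\nu^2/n)$, $\|\Delta\|_F^2=O(c)$ and $\ip{\nabla Q,\Delta}\ge0$.
\end{lemma}

Call row $i$ \emph{strong} if $\sum_jP_{ij}\ip{\xi,\Vs_j}^2\ge\frac12\|\xi\|^2$ for all $\xi\in\R^r$, and \emph{weak} otherwise. Classify the columns in the same way, using $\Us$.

\begin{lemma}\label{lem:weak}
There are at most $s$ weak vertices.
\end{lemma}

\begin{proof}
The right singular vectors satisfy $\sum_jY_j^\top Y_j=I$. So a weak row $i$ has $\|\sum_j(P_{ij}-1)Y_j\otimes Y_j\|>1/2$. The squares of these norms, summed over all $i$, are at most $\|P-J\|^2\sum_j\|Y_j\|^4\le\beta^2n\mu r^2$. Hence at most $4\mu r^2\beta^2n\le s/2$ rows are weak. The same holds for columns.
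\end{proof}

Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is supported on the strong vertices and $\Delta''$ on the weak ones. Let $x=\|\Delta'\|_F$ and $y=\|\Delta''\|_F$. The next two lemmas bound the linear part from below and the quadratic part from above. Their main feature is that every error coefficient of $y^2$ is of order $\beta^2$, which the minimum weight $\tau$ can overcome.

\begin{lemma}\label{lem:linear}
$4\|E_1\|_W^2+\|B_1\|_F^2\ge x^2+\tau py^2-O(\beta\nu)(x^2+xy)-O(\nu^3\beta^2)y^2$.
\end{lemma}

\begin{proof}
Define $\chi_G(A,A')=\ip{A(\Vs)^\top,\Us A'^\top}_G$. Since $(\Zs)^\top\Delta$ is symmetric, we can write $(\Us)^\top\Delta_U=S_1+K$ and $(\Vs)^\top\Delta_V=S_2-K$, with $S_1,S_2$ symmetric and $K$ skew-symmetric. Then $B_1=2(S_1-S_2)$ and $\chi_J(\Delta_U,\Delta_V)=\ip{S_1,S_2}+\|K\|_F^2$. Therefore
\begin{equation}\label{eq:align}
8\chi_J(\Delta_U,\Delta_V)+\|B_1\|_F^2\ge0 .
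\end{equation}
As $\|E_1\|_F^2\ge\|\Delta\|_F^2+2\chi_J(\Delta_U,\Delta_V)$, this gives $4\|E_1\|_F^2+\|B_1\|_F^2\ge4\|\Delta\|_F^2$. Since $W\ge\tau1_H$, the assumption on $H$ yields
\begin{equation}\label{eq:floor}
4\|E_1\|_W^2+\|B_1\|_F^2\ge2\tau p\|\Delta\|_F^2\ge2\tau py^2 .
\end{equation}

For a second bound, split $E_1=E_1'+E_1''$ according to $\Delta=\Delta'+\Delta''$, and discard $\|E_1''\|_P^2$. The matrices $\Delta_U'(\Vs)^\top$ and $\Delta_U''(\Vs)^\top$ have disjoint supports, as do the corresponding column terms. By the definition of strong vertices,
\[
\|E_1\|_P^2\ge\tfrac12x^2+2\big[\chi_P(\Delta_U',\Delta_V')+\chi_P(\Delta_U',\Delta_V'')+\chi_P(\Delta_U'',\Delta_V')\big].
\]
By Lemma~\ref{lem:mix}, replacing $P$ with $J$ changes the bracket by at most $\beta\nu(x^2+2xy)$. The bracket then equals $\chi_J(\Delta_U,\Delta_V)-\chi_J(\Delta_U'',\Delta_V'')$. Lemma~\ref{lem:weak} gives
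\[
|\chi_J(\Delta_U'',\Delta_V'')|\le\frac\nu n\Big(\sum_{v\text{ weak}}\|\Delta_v\|\Big)^2\le\frac{\nu s}{n}y^2=8\nu^3\beta^2y^2.
\]
Using $W\ge P$ and \eqref{eq:align}, we obtain
\[
4\|E_1\|_W^2+\|B_1\|_F^2\ge2x^2-8\beta\nu(x^2+2xy)-64\nu^3\beta^2y^2.
\]
Averaging this with \eqref{eq:floor} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:quad}
$4\|E_2\|_W^2+\|B_2\|_F^2\le O(c)x^2+O(\beta\nu^2)xy+O(\gamma\nu^4\beta^2)y^2$.
\end{lemma}

\begin{proof}
Let $q_v=\|\Delta_v\|^2$ and $q=\max_vq_v=O(\nu^2/n)$. The left side is at most $O(\|\Delta\|_F^4)+4\sum_{ij}P_{ij}q_iq_j$, where $i$ ranges over rows and $j$ over columns.

The vector $(q_v)$ has Euclidean norm at most $\sqrt q\,x$ on the strong vertices and $\sqrt q\,y$ on the weak ones. By (P2), the pairs with a strong endpoint contribute at most $\|\Delta\|_F^4+\beta nq(x^2+2xy)$ to the sum.

For the other pairs, let $X_t$ be the set of weak vertices with $q_v>t$. By Lemma~\ref{lem:weak} and (P3),
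\[
\sum_{i,j\text{ weak}}P_{ij}q_iq_j\le q\sum_{i,j\text{ weak}}P_{ij}\min(q_i,q_j)=q\int_0^\infty P[X_t]\,dt\le q\gamma s\,y^2 .
\]
Finally, $\|\Delta\|_F^4\le2x^4+2y^4\le O(c)x^2+2qs\,y^2$. The lemma follows from $qs=O(\nu^4\beta^2)$ and $\beta\nu^2\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The derivative of $f$ in the direction $\Delta$ is
\[
0=4\ip{E_1+E_2,E_1+2E_2}_W+\ip{B_1+B_2,B_1+2B_2}+\ip{\nabla Q,\Delta}.
\]
For real numbers, $(a+b)(a+2b)\ge\frac12a^2-\frac52b^2$. Since $\ip{\nabla Q,\Delta}\ge0$, we get
\[
4\|E_1\|_W^2+\|B_1\|_F^2\le5\big(4\|E_2\|_W^2+\|B_2\|_F^2\big).
\]
For a small enough $c$, Lemmas~\ref{lem:linear} and~\ref{lem:quad} now give
\[
x^2+\tau py^2\le O(c)x^2+O(\beta\nu^2)xy+O(\gamma\nu^4\beta^2)y^2\le\tfrac12x^2+O(\gamma\nu^4\beta^2)y^2.
\]
But $\tau p\ge cC_2\gamma\nu^4\beta^2$. For a large enough $C_2$, this forces $x=y=0$.
\end{proof}

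\section{Conclusions}

Balanced weights chosen from the observation pattern give approximate recovery from nearly linearly many random entries. For exact recovery at every local minimum, they need $n^{3/2+o(1)}$ random entries, and that many suffice.

Three questions remain open. Our rule at the threshold takes time $\exp(\sqrt n\,\mathrm{polylog}\,n)$, and we do not know whether polynomial time suffices between $n^{-1/2}$ and $n^{-3/8}$. For unbalanced weights, we only locate the threshold between $n^{-49/50}$ and $n^{-1/2+o(1)}$. Finally, our adversaries inspect $H$, as the model of \cite{CG} allows. The lower bounds do not cover the weaker model in which entries are revealed independently with probabilities $p_{ij}\ge p$.

\appendix

\section{Counter Examples for Arbitrary Weights}\label{app:all}

An unbalanced rule can escape the construction of Section~\ref{sec:lower} by giving the centers very little weight. We therefore use a graph in which every weighting creates a trap for some choice of the active set. Let
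\[
p=n^{-49/50},\qquad D=\lceil2np\rceil,\qquad k=2^{20}D^3+1,\qquad \eta=D/(k-1).
\]

\paragraph{The Gadget.}
The graph $\Gamma$ has one row vertex and one column vertex at each point of $[k]^2$. A row and a column are adjacent if their points agree in exactly one coordinate. A \emph{line} consists of the $2k$ vertices with a given first coordinate, or with a given second coordinate. Each vertex lies in two lines, and each edge lies in one. For each line, partition the $k-1$ other lines parallel to it into groups of $D$.

A \emph{scenario} consists of a line $K$, one of its groups, and a \emph{core} $S$. The core is either $K$ or the two ends of an edge in $K$. The active vertices are those in the core and those in the lines of the group. Each core vertex has exactly $D$ neighbors in the group, and these sets of neighbors are disjoint. There are at most $2k^4$ scenarios.

\begin{lemma}\label{lem:gadget}
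For every nonnegative weighting $W$ of $\Gamma$, there is a scenario whose core is a trap.
\end{lemma}

\begin{proof}
For a line $K$ and $v\in K$, let $m_v$ be the weight of the edges from $v$ that leave $K$. Summed over all lines, $\sum_{v\in K}m_v$ counts each edge twice, while $W[K]$ counts it once. So we can fix a line with $\sum_{v\in K}m_v\le2w$, where $w=W[K]$. By averaging, every core $S\subseteq K$ has a group for which $\partial(S)\le\eta\sum_{v\in S}m_v$. We use these groups. In particular, $\partial(K)\le2\eta w$.

If $w=0$, then $K$ is a trap. We may therefore assume that $w>0$ and that no core in $K$ satisfies (a). Then, for all edges $uv$ and vertices $v$ of $K$,
\[
W_{uv}\le4\eta(m_u+m_v),\qquad W(v,K)\le8\eta w.
\]
Delete from $K$ the vertices with $m_v>32\eta w$. There are at most $1/(16\eta)$ of them, so this removes weight at most $w/2$. Each remaining edge has weight at most $\omega=256\eta^2w$.

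Next, repeatedly delete vertices whose remaining weighted degree is less than $d=w/(4k)$. This removes weight less than $w/2$. We are left with a nonempty set $X$ in which all weighted degrees are at least $d$.

Let $t=\lceil d/(2\omega)\rceil$, and note that $|X|\ge1+d/\omega\ge t$. If $A\subseteq X$ has size $t$, then each of its vertices sends weight at least $d-(t-1)\omega\ge d/2$ to $X\setminus A$. Using $k\eta\le2D$,
\[
W(A,X\setminus A)\ge\frac{d^2}{4\omega}=\frac{w}{2^{14}(k\eta)^2}\ge\frac{w}{2^{16}D^2}>8\eta w\ge4\partial(K).
\]
So $K$ satisfies (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\lceil n/2\rceil$ rows and $\lceil n/2\rceil$ columns be active, and put $g=k^4\lceil\log n\rceil$. Define a fixed bipartite graph $\Omega_0$ with $n$ vertices on each side as follows. Take $g$ disjoint copies of $\Gamma$, whose vertices we call \emph{gadget vertices}. Join each gadget vertex to $D$ private non-gadget vertices, its \emph{pendants}. Then join every non-gadget row to every non-gadget column. There is enough room, since $gk^2D=O(D^{19}\log n)=o(n)$.

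Before sampling $H$, fix a set $R$ with $gk^2$ vertices of each of the four kinds (row or column, active or inactive). Consider the event that $H$ has maximum degree at most $D$, has no path of length at most $4$ between distinct vertices of $R$, and has no $4$-cycle through $R$. By a union bound, it fails with probability at most
\[
2ne^{-np/3}+O(|R|^2D^4/n)=o(1)+O(D^{40}\log^2n/n)=o(1).
\]
On this event, the balls of radius $2$ around the vertices of $R$ are disjoint trees.

The adversary draws an independent uniform scenario for each copy of $\Gamma$. It then places $\Omega_0$ on the rows and columns of $\Ms$ in four steps.
\begin{enumerate}
\item Place the core vertices on distinct active vertices of $R$. For each of them, use its active $H$-neighbors as some of its $D$ neighbors in the group, and use its inactive $H$-neighbors as pendants.
\item Place the remaining gadget vertices on unused vertices of $R$, active or inactive as the scenario requires.
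\item For each gadget vertex outside the cores, use its $H$-neighbors other than core vertices as pendants.
\item Fill the remaining pendant positions with unused inactive vertices, and place the rest of $\Omega_0$ arbitrarily.
\end{enumerate}
The degree bound provides enough positions, and the disjoint trees ensure that no vertex is used twice. Every edge of $H$ at a gadget vertex is an edge of the placed graph, and so is every entry between non-gadget vertices. The adversary may therefore reveal the placed graph as $\Omega$.

This pattern is a copy of $\Omega_0$ whatever the scenarios are. For a symmetric rule, the resulting weights on $\Omega_0$ are thus independent of the scenarios. The pendants of core vertices are inactive, so a core has the same cut weight in $\Omega$ as in its copy of $\Gamma$. Conditioned on the weights, Lemma~\ref{lem:gadget} shows that each core is a trap with probability at least $1/(2k^4)$, independently of the others. Since $g/(2k^4)\to\infty$, there are two disjoint traps with probability $1-o(1)$. Lemma~\ref{lem:trap} and the reductions of Section~\ref{sec:traps} finish the proof.
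\end{proof}

\section{Omitted Proof from Section~\ref{sec:exact}}\label{app:coarse}

We prove Lemma~\ref{lem:coarse}. Recall that $\sigma_r=1$, that $|\Ms_{ij}|\le\nu/n$, and that all row and column sums of $W$ are at most $2n$.

\paragraph{Row Norms.}
Every entry satisfies $E_{ij}(UV^\top)_{ij}\ge-(\Ms_{ij})^2/4\ge-\nu^2/(4n^2)$. Also $\ip{\nabla Q,Z}\ge0$. Hence
\[
0=\ip{\nabla f,Z}\ge8\ip{E,UV^\top}_W+2\|B\|_F^2\ge-4\nu^2+2\|B\|_F^2 .
\]
Suppose that $t=\|Z_v\|\ge2\alpha$. Differentiating $f$ along the scaling of this one row gives
\[
0\ge-2\nu^2/n-2\|B\|t^2+4\lambda(t-\alpha)^3t\ge-2\nu^2/n-3\nu t^2+\lambda t^4/2 .
\]
Since $\lambda=\Theta(n/\nu)$, we get $t^2=O(\nu^2/n)$. This bound also holds when $t<2\alpha$, so it holds for all rows of $Z$ and of $\Delta$.

\paragraph{The Regularizer.}
Only rows with $t=\|Z_v\|>\alpha$ contribute to the derivatives of $Q$. For such a row, $\|\Zs_v\|\le t/10$. So the component of $\Delta_v$ along $Z_v$ has signed length $a\in[0.9t,1.1t]$, and the orthogonal component has length $b\le t/10$. As $a>0$, we have $\ip{\nabla Q,\Delta}\ge0$.

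The contribution of this row to $\nabla^2Q[\Delta,\Delta]-4\ip{\nabla Q,\Delta}$ is
\[
\lambda(t-\alpha)^2\Big[12a^2+(t-\alpha)\Big(\frac{4b^2}{t}-16a\Big)\Big]\le\lambda(t-\alpha)^2a\,\big[12a-15(t-\alpha)\big].
\]
This is negative for $t\ge9\alpha$, and at most $768\lambda\alpha^2a^2\le a^2/2$ otherwise. The sum over all rows is therefore at most $\frac12\|\Delta\|_F^2$.

\paragraph{Distance to the Ground Truth.}
Let $e$ be an entry of $E$ or $B$, and let $e_2$ be its quadratic part. Along the direction $\Delta$ we have $e'=e+e_2$ and $e''=2e_2$, so $(e^2)''-4(e^2)'=2e_2^2-6e^2$. This gives the inequality of \cite{GJZ}:
\begin{equation}\label{eq:second}
0\le\nabla^2f[\Delta,\Delta]-4\ip{\nabla f,\Delta}\le\big(4\|E_2\|_W^2+\|B_2\|_F^2\big)-3\big(4\|E\|_W^2+\|B\|_F^2\big)+\tfrac12\|\Delta\|_F^2 .
\end{equation}
With $D=ZZ^\top-\Zs(\Zs)^\top$, expanding the squares shows that
\[
4\|E_2\|_F^2+\|B_2\|_F^2=\|\Delta\Delta^\top\|_F^2,\qquad
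4\|E\|_F^2+\|B\|_F^2=\|D\|_F^2+2\|U^\top\Us-V^\top\Vs\|_F^2 .
\]
By Lemma~\ref{lem:gjz}, the right side of \eqref{eq:second} is at most $-\frac12\|\Delta\|_F^2$ when $W$ is replaced with $J$.

To bound the cost of this replacement, write $E_2=\Delta_U\Delta_V^\top$ and $E=(U,\Us)(V,-\Vs)^\top$. All four factors have squared row norms $O(\nu^2/n)$ and squared Frobenius norms $O(\nu+\|\Delta\|_F^2)$. Since $\|W-J\|\le2\tau n$, Lemma~\ref{lem:mix} bounds the cost by $O(\tau\nu^2)(\nu+\|\Delta\|_F^2)$. Hence $\frac12\|\Delta\|_F^2\le O(c)(1+\|\Delta\|_F^2)$. For a small enough $c$, this gives $\|\Delta\|_F^2=O(c)$. \qed

\end{document}
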